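# How Far Can Swaps Repair a Lottery? Welfare Limits for Savings Circles

Claude

*Autonomous unpublished manuscript*

## Abstract

Many rotating savings and credit associations (roscas) draw their payout order by lot and then let members trade turns. Abebe, Eck, Ikeokwu, and Taggart showed that such trading loses at most a factor of 2 in welfare, which is tight from a worst-case starting order. We ask how far this factor improves when the starting order is uniformly random. We keep their model of $n$ participants with quasilinear utilities and nonnegative values that are non-increasing in time, who swap only when both strictly gain.

We construct values for which every way of sequencing the swaps has approximation ratio $1+\Omega(\log^{5/4}n/\sqrt n)$. Conversely, a coordinator who knows an optimal order can achieve $1+O(\log^{7/4}n/\sqrt n)$ with at most one swap per participant, and this rate is tight under that restriction. For values in $[0,1]$, the worst-case expected additive loss of the best sequence is $\Theta(\sqrt n\log^{3/4}n)$. Two natural uncoordinated orders do much worse: largest-gain-first has worst-case ratio $2-o(1)$, and uniformly random swaps have worst-case ratio at least $e/(e-1)-o(1)$.

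## 1 Introduction

The members of a rosca pay into a common pot at regular meetings, and each takes the pot home once. Early turns are worth more than late ones, by amounts that differ across members. A lottery is a common way to assign turns (Besley, Coate, and Loury 1993), but it ignores these differences. Members often respond by trading turns in pairs, with side payments (Mequanent 1996).

Abebe et al. (2022) model this practice as a *swap rosca*. They prove that with quasilinear utilities, every outcome has at least half the optimal welfare. Their matching example depends on one particular starting allocation. Their simulations instead start from a lottery, and report quasilinear ratios of at most 1.22. To our knowledge, no bound better than 2, and no asymptotic lower bound, was known for worst-case values under a lottery.

In this work, we determine up to a factor of $\sqrt{\log n}$ how much of a lottery's welfare loss is beyond the reach of bilateral trade. The definition of a swap rosca leaves open which profitable swap happens next. Our main lower bounds let a coordinator choose, knowing all values and the outcome of the lottery. They therefore apply to every rule for arranging trades.

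All results assume quasilinear utilities, nonnegative values that are non-increasing in time, a uniform lottery, and strictly profitable swaps. The table gives the worst case over values of the optimal welfare divided by the expected final welfare.

| How swaps are chosen | Worst-case ratio | Where |
|---|---|---|
| Best sequence, of any length | at least $1+\Omega(\log^{5/4}n/\sqrt n)$ | Theorem 2 |
| Best sequence, of any length | at most $1+O(\log^{7/4}n/\sqrt n)$ | Theorem 4 |
| Best choice with at most one swap each | $1+\Theta(\log^{7/4}n/\sqrt n)$ | Theorems 4, 5 |
| Uniformly at random | at least $e/(e-1)-o(1)$ | Theorem 6 |
| Largest gain first | $2-O(1/n)$ | Example 1 |

For values in $[0,1]$, we also show that the worst-case expected additive loss of the best sequence is $\Theta(\sqrt n\log^{3/4}n)$, whether participants swap once or arbitrarily often (Theorems 1 and 3).

Our proofs compare the lottery's permutation matrix with its transpose. Finding good trading partners amounts to matching the two point sets in a monotone way. This is the up-right matching problem of Karp, Luby, and Marchetti-Spaccamela (1984), whose rate was determined by Shor (1986), Rhee and Talagrand (1988), and Leighton and Shor (1989). We use their theorem as a black box.

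There are two main new ingredients. The first is a family of potentials that no profitable swap can decrease, so that an imbalance in the lottery survives any amount of trading. The second is a choice of a few turns whose holders give way, which lets everyone else receive a turn no later than their optimal one.

## 2 Model and Preliminaries

Participants and rounds are both indexed by $[n]=\{1,\dots,n\}$. Participant $i$ has value $v_i^t$ for the pot of round $t$, where $v_i^1\ge\dots\ge v_i^n\ge0$. An allocation is a permutation $\pi$ that gives participant $i$ round $\pi(i)$. Utilities are quasilinear, so side payments cancel and welfare is
$$\mathrm{Wel}(\pi)=\sum\nolimits_i v_i^{\pi(i)}.$$
We write $\mathrm{OPT}$ for its maximum. Logarithms are natural unless marked, and $n$ is assumed sufficiently large throughout.

### 2.1 Swap Roscas with Lotteries

Following Abebe et al. (2022), an exchange of rounds between two participants is a *valid swap* if some side payment makes both strictly better off. Equivalently, it strictly increases welfare. A swap rosca executes valid swaps until none remain. As in their model, participants accept valid swaps and do not look ahead.

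**Definition 1.** Let $\mathrm{Best}(\pi)$ be the largest welfare reachable from $\pi$ by a sequence of valid swaps. Let $\mathrm{One}(\pi)$ be the largest welfare reachable in a *one-shot aftermarket*, in which each participant takes part in at most one valid swap. For uniformly random $\pi$, define
$$\rho_n=\sup_{\mathbf v\ne0}\frac{\mathrm{OPT}}{\mathbb E\,\mathrm{Best}(\pi)},\qquad \rho_n^{\mathrm{one}}=\sup_{\mathbf v\neq0}\frac{\mathrm{OPT}}{\mathbb E\,\mathrm{One}(\pi)}.$$

An allocation attaining $\mathrm{Best}(\pi)$ admits no valid swap, so it is an outcome of the swap rosca. Clearly $\rho_n\le\rho_n^{\mathrm{one}}$.

**Lemma 1.** *Executing any set of disjoint swaps from $\pi$, valid or not, gives welfare at most $\mathrm{One}(\pi)$.*

*Proof.* The welfare changes of disjoint swaps add, so omitting the invalid ones does not lower the total. ∎

### 2.2 Staircases

Call participant $i$ *on time* if $\pi(i)\le i$, and *late* otherwise. We represent $\pi$ by two sets of cells in $[n]^2$:
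$$R=\{(i,\pi(i)):i\in[n]\},\qquad R^\top=\{(\pi(j),j):j\in[n]\}.$$
Under the lottery, each cell belongs to each set with probability $1/n$.

**Definition 2.** A *rectangle* is a product $Q=I\times J$ of subsets of $[n]$. A set $U\subseteq Q$ is a *staircase* of $Q$ if, whenever it contains $(x,y)$, it contains every $(x',y')\in Q$ with $x'\le x$ and $y'\ge y$.

Suppose $i$ holds round $t$ and $j$ holds round $s$. Swapping leaves both on time exactly when $s\le i$ and $t\le j$. In that case, every staircase of $[n]^2$ containing $(i,t)\in R$ also contains $(s,j)\in R^\top$. A staircase with more cells of $R$ than of $R^\top$ therefore signals a shortage of trading partners. The following theorem measures such shortages.

**Fact 1** (Shor 1986; Rhee and Talagrand 1988; Leighton and Shor 1989). *Draw two independent sets of $N$ i.i.d. uniform points in $[0,1]^2$. Allow a point of the first set to be matched only to a point of the second that lies above it and to its right. A maximum matching leaves $\Theta(\sqrt N\log^{3/4}N)$ points unmatched in expectation.*

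Appendix B transfers this to uniform permutations, giving the next two lemmas. Write $\lambda=\log^{3/4}n$.

**Lemma 2.** *There are constants $c,\mu_0>0$ with the following property. If $I,J\subseteq[n]$ are disjoint and $\mu=|I||J|/n\ge\mu_0$, then*
$$\mathbb E\max_U\big(|R\cap U|-|R^\top\cap U|\big)\ge c\sqrt\mu\log^{3/4}\mu,$$
*where $U$ ranges over the staircases of $I\times J$.*

**Lemma 3.** *There is a constant $C$ such that, for each rectangle $Q$, the following holds with probability at least $1-n^{-6}$. For both $P=R$ and $P=R^\top$, and every $U$ that is a staircase of $Q$ or the complement of one in $Q$,*
$$\big||P\cap U|-|U|/n\big|\le C\lambda\big(\sqrt{|Q|/n}+\lambda\big).$$

**Roadmap.** Section 3 gives lower bounds against arbitrary sequences of valid swaps. Section 4 gives the upper bounds and shows that they are tight for one-shot aftermarkets. Section 5 treats two uncoordinated orders, and Section 6 lists what remains open.

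## 3 Lower Bounds for Every Swap Order

A shortage of direct partners does not by itself limit the aftermarket, since a turn can pass through many hands. We build values for which intermediaries cannot relieve the shortage.

### 3.1 Proof Template: A Monotone Potential

**Definition 3.** Split $[n]$ into consecutive intervals $S_k,\dots,S_1,S_0$, in that order. Call $S_1,\dots,S_k$ the *bands* and $S_0$ the *tail*. A cell $(i,t)$ is *stray* if $i$ and $t$ lie in two different bands. Define the penalty
$$\ell(i,t)=\begin{cases}3&\text{if $(i,t)$ is stray,}\\ \mathbf 1[t>i]&\text{otherwise.}\end{cases}$$
A value profile is *banded* if $v_i^t=p_t-\ell(i,t)$ for some numbers $p_1,\dots,p_n$.

The identity allocation has no penalty. Hence $\mathrm{OPT}=\sum_tp_t$, the loss of an allocation is its total penalty, and a swap is valid exactly when it lowers that total.

**Lemma 4.** *Fix a banded profile. For $r=1,\dots,k$, let $U_r$ be a staircase of $S_r\times S_0$, and let $U=\bigcup_rU_r$. Define*
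$$\Phi(\pi)=|R\cap U|-|R^\top\cap U|-3\cdot\#\{\text{stray cells of }R\}.$$
*No valid swap decreases $\Phi$. Consequently, $\mathrm{OPT}-\mathrm{Best}(\pi)\ge\Phi(\pi)$.*

*Proof.* Every cell of $U$ has penalty 1, so the loss of any allocation is at least its potential. It thus suffices to prove the first claim.

Let $\chi$ be the indicator of $U$. A participant $i$ in round $t$ contributes $\chi(i,t)-\chi(t,i)$ to the first two terms of $\Phi$. This is zero unless exactly one of $i,t$ lies in the tail. Consider a valid swap that replaces the cells $(i,t),(j,s)$ by $(i,s),(j,t)$. It cannot increase the number of stray cells, as that would raise the penalty. Nor can all four cells be stray. Three cases remain.

*Case 1: the number of stray cells falls.* The last term of $\Phi$ rises by at least 3. The pair's contribution to the other terms is at most 1 before the swap and at least $-2$ after it. So $\Phi$ does not fall.

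*Case 2: exactly one cell is stray both before and after.* The penalty of the other cell must fall from 1 to 0. Name the participants so that $(j,s)$ is stray and $t>i$. Then $j$ and $s$ are outside the tail. Either $(j,t)$ is stray, or it has penalty 0 and $t\le j$. In both cases $t$ is outside the tail, and so is $i<t$. Hence $\Phi$ is unchanged.

*Case 3: none of the four cells is stray.* The number of late participants falls. So one participant, say $i$, goes from late to on time, which gives $s\le i<t$. The other does not go from on time to late, so $t\le j$ or $j<s$. Set
$$(x_1,x_2,x_3,x_4)=\begin{cases}(s,i,t,j)&\text{if }t\le j,\\(j,s,i,t)&\text{if }j<s.\end{cases}$$
In both cases $x_1\le x_2\le x_3\le x_4$, and neither $(x_1,x_2)$ nor $(x_2,x_3)$ is stray. Since $\chi(x,y)=0$ for $x\ge y$, the change in $\Phi$ is
$$\chi(x_1,x_4)-\chi(x_1,x_2)-\chi(x_2,x_3)-\chi(x_3,x_4).$$
The sequence enters the tail at most once, so at most one subtracted term is nonzero. Suppose $(x_e,x_{e+1})\in U_r$. As the earlier consecutive pairs are not stray, $x_1,\dots,x_e$ all lie in $S_r$. Since $x_1\le x_e$ and $x_4\ge x_{e+1}$, the staircase $U_r$ contains $(x_1,x_4)$. The change is therefore nonnegative. ∎

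Lemma 4 holds for every choice of staircases, so we may choose them after seeing the lottery.

**Theorem 1.** *For the values $v_i^t=\mathbf 1[t\le i]$, we have $\mathrm{OPT}=n$ and $\mathbb E\,\mathrm{Best}(\pi)\le n-\Omega(\sqrt n\log^{3/4}n)$.*

*Proof.* The profile is banded, with $p_t=1$ and the single band $S_1=[\lfloor n/2\rfloor]$. No cell is stray. Apply Lemma 4 to the maximizing staircase in Lemma 2, with $I=S_1$ and $J=S_0$. ∎

Up to scaling and a one-round shift of the cutoffs, this is the "pointmass" profile simulated by Abebe et al. (2022).

### 3.2 Many Bands

With unbounded values, many bands can each suffer a separate shortage while the optimal welfare stays linear in $n$.

**Theorem 2.** *$\rho_n\ge1+\Omega(\log^{5/4}n/\sqrt n)$.*

*Proof.* Let $k=\lfloor n^{1/3}\rfloor$ and $r_0=\lceil n^{1/4}\rceil$. Take bands of sizes
$$|S_r|=\Big\lfloor\frac{n}{(r+r_0)^2\log n}\Big\rfloor,\qquad r=1,\dots,k,$$
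and set $p_t=1+3r$ for $t\in S_r$ and $0\le r\le k$.

The resulting values are nonnegative. They are also non-increasing in $t$: within each interval $\ell(i,\cdot)$ is non-decreasing, and between intervals $p$ drops by 3, the largest penalty. Moreover,
$$\mathrm{OPT}=n+3\sum_{r=1}^kr|S_r|\le n+\frac{3n}{\log n}\sum_{r=1}^k\frac1{r+r_0}\le4n.$$

The bands have total size $H\le n/(r_0\log n)\le n^{3/4}$. So the lottery creates at most $H^2/n\le\sqrt n$ stray cells in expectation. Also, $\mu_r=|S_r||S_0|/n\ge|S_r|/2\ge n^{1/4}$. Choose each $U_r$ to be the maximizer in Lemma 2. By Lemma 4, the expected loss is at least
$$c\sum_{r=1}^k\sqrt{\mu_r}\log^{3/4}\mu_r-3\sqrt n=\Omega\Big(\lambda\sqrt{\frac n{\log n}}\sum_{r=1}^k\frac1{r+r_0}\Big)-3\sqrt n.$$
The last sum is $(1/12-o(1))\log n$, so the loss is $\Omega(\sqrt n\log^{5/4}n)$. Dividing by $\mathrm{OPT}\le4n$ gives the result. ∎

A different lottery cannot avoid these bounds. If the starting allocation is drawn without regard to values, a uniformly random relabeling of the participants makes it uniform. Some relabeling of each profile above then has at least the stated loss.

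Both theorems use the requirement that swaps be strictly profitable. Example 2 in Appendix B shows that a ratio of $1+\Omega(1/\sqrt n)$ remains if break-even swaps are also allowed.

## 4 One-Shot Aftermarkets

We next show that one swap per participant nearly attains these limits. Relabel the participants so that the identity allocation is optimal. Since values are non-increasing, an on-time participant $i$ receives at least $v_i^i$. The coordinator will try to put almost everyone on time, using no information beyond this labeling and the lottery.

**Definition 4.** Fix a set $T$ of rounds before the lottery. The participants who draw rounds in $T$ are *volunteers*. Late participants who are not volunteers are *claimants*, and everyone else is a *partner*. Claimant $i$ is *compatible* with partner $j$ if $\pi(j)\le i$ and, in addition, $j$ is a volunteer or $\pi(i)\le j$.

After swapping along a matching of compatible pairs, only volunteers and unmatched claimants can be late. By Lemma 1, this welfare is a lower bound on $\mathrm{One}(\pi)$. In particular, volunteers are never required to accept an invalid swap.

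We will verify Hall's condition. For a nonempty set $Z$ of claimants, let $\Gamma(Z)$ be the set of partners compatible with some member of $Z$. Put $m=\max Z$, and for $s\in[m]$ let
$$f(s)=\min\{\pi(i):i\in Z,\ i\ge s\}.$$
The function $f$ is non-decreasing, and $f(s)>s$. Split $[m]\times[n]$ into
$$U=\{(s,t):t\ge f(s)\},\qquad V=\{(s,t):t<f(s)\}.$$
Then $U$ is a staircase of $[n]^2$. Both $R$ and $R^\top$ have exactly $m$ cells in $U\cup V$, so we may define
$$\Delta=|R\cap U|-|R^\top\cap U|=|R^\top\cap V|-|R\cap V|.$$
Let $X$ count the cells of $R\cap U$ with second coordinate in $T$. Let $Y$ count the cells of $R^\top\cap V$ with first coordinate in $T$.

**Lemma 5.** *$|Z|-|\Gamma(Z)|\le\Delta-X-Y$.*

*Proof.* Each $i\in Z$ has $(i,\pi(i))\in U$ and $\pi(i)\notin T$. Hence $|Z|\le|R\cap U|-X$.

If $(s,j)\in R^\top\cap U$, then $j\ge f(s)>s=\pi(j)$. So $j$ is on time, and is compatible with the claimant attaining $f(s)$. If $(s,j)\in R^\top\cap V$ and $s\in T$, then $j$ is a volunteer compatible with $m$. Hence $|\Gamma(Z)|\ge|R^\top\cap U|+Y$. ∎

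### 4.1 Bounded Values

**Theorem 3.** *If all values lie in $[0,1]$, then $\mathbb E\,\mathrm{One}(\pi)\ge\mathrm{OPT}-O(\sqrt n\log^{3/4}n)$.*

*Proof.* Take $T=\emptyset$. By Lemma 3 with $Q=[n]^2$, with probability at least $1-n^{-6}$ we have $\Delta=O(\lambda\sqrt n)$ for every $Z$. By Lemma 5 and the defect form of Hall's theorem, all but $O(\lambda\sqrt n)$ claimants can then be matched. Each unmatched claimant loses at most 1. On the exceptional event, the total loss is at most $n$. ∎

Theorem 1 shows that this is tight, even against unlimited swapping.

### 4.2 General Values

In general, a few unmatched claimants could hold most of the value. We therefore match every claimant and move the risk to the volunteers, whom the lottery selects uniformly.

**Lemma 6.** *There is a set $T$ of $O(\sqrt n\log^{7/4}n)$ rounds such that, with probability at least $1-1/n$, all claimants can be matched to distinct compatible partners.*

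*Proof.* Let $K$ be a large constant, and set
$$L=\lceil\log_2n\rceil,\quad\tau=\lceil K\lambda\sqrt n\rceil,\quad\varepsilon=\tau L/n\le1,\quad q_t=\min\{1,\tau/t+\varepsilon\}.$$
Put $t$ in $T$ when $\lfloor q_1+\dots+q_t\rfloor>\lfloor q_1+\dots+q_{t-1}\rfloor$. Then $[\tau]\subseteq T$ and $|T|=O(\tau\log n)$. Every interval $I$ satisfies $|T\cap I|\ge\sum_{t\in I}q_t-1$.

By a union bound, with probability at least $1-1/n$ the conclusion of Lemma 3 holds for all rectangles $I\times J$, $(I\cap T)\times J$, and $I\times(J\cap T)$, where $I$ and $J$ are intervals. Assume this event. By the AM–GM inequality, each such rectangle $Q$ then satisfies
$$\min\{|R\cap Q|,\ |R^\top\cap Q|\}\ge\frac{|Q|}{2n}-C_1\lambda^2,\qquad C_1=C+C^2/2.\tag{1}$$

Fix $Z$. If $m\le\tau$, the holders of rounds $1,\dots,m$ are volunteers compatible with $m$, so $|\Gamma(Z)|\ge m\ge|Z|$. Otherwise let $\theta=\tau/m<1$, and note that $q_t\ge\theta$ for $t\le m$. By Lemma 5, it suffices to show $\Delta\le X+Y$.

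*Upper bound on $\Delta$.* Partition $[m]$ into the intervals $I_b=\{s:2^{b-1}<f(s)\le2^b\}$ for $b\in[L]$. Let $A=\sum_b|I_b|2^b/n$. The part of $V$ with first coordinate in $I_b$ is the complement of a staircase in $I_b\times[\min\{2^b,n\}]$. Lemma 3 and Cauchy–Schwarz give
$$\Delta\le2C\lambda\sum_b\Big(\sqrt{|I_b|2^b/n}+\lambda\Big)\le2C\lambda\sqrt{LA}+2CL\lambda^2.\tag{2}$$

*Two lower bounds on $X+Y$.* The disjoint rectangles $(I_b\cap T)\times[2^{b-1}]$ lie in $V$, and $|I_b\cap T|\ge\theta|I_b|-1$. Summing (1) over $b$ gives
$$Y\ge\theta A/4-(C_1+1)L\lambda^2.\tag{3}$$

Next, let $m'=\lceil m/2\rceil$ and $h=\lfloor n/2\rfloor$. If $f(m')\le h$, the rectangle $Q=[m']\times(T\cap(h,n])$ lies in $U$. Otherwise, the rectangle $Q=(T\cap[m',m])\times[h]$ lies in $V$. Since $q_t\ge\varepsilon$, in either case $|Q|/n\ge\varepsilon m/6-1$. So (1) gives
$$X+Y\ge\varepsilon m/12-(C_1+1)\lambda^2.\tag{4}$$

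*Comparison.* Averaging (3) and (4),
$$X+Y\ge\Big(\frac{\theta A}8+\frac{\varepsilon m}{48}\Big)+\frac{\varepsilon m}{48}-(C_1+1)L\lambda^2.$$
We have $\varepsilon m\ge\theta\varepsilon m=\tau^2L/n\ge K^2L\lambda^2$. Applying AM–GM to the bracket,
$$X+Y\ge\frac K{10}\lambda\sqrt{LA}+\Big(\frac{K^2}{48}-C_1-1\Big)L\lambda^2.$$
For a large enough constant $K$, this exceeds the bound in (2). Hall's condition follows. ∎

**Theorem 4.** *$\rho_n\le\rho_n^{\mathrm{one}}\le1+O(\log^{7/4}n/\sqrt n)$.*

*Proof.* Swap along the matching of Lemma 6 whenever it exists. Each participant is a volunteer with probability $|T|/n$, and so ends on time with probability at least $1-(|T|+1)/n$. By Lemma 1 and nonnegativity of values,
$$\mathbb E\,\mathrm{One}(\pi)\ge\Big(1-\frac{|T|+1}n\Big)\sum\nolimits_iv_i^i.\qquad∎$$

### 4.3 Tightness

The exponent $7/4$ is exact for one-shot aftermarkets. In this subsection, let $v_i^t=\mathbf 1[t\le i]/i$. Up to scaling and rounding, this is the "pareto-dec" profile of Abebe et al. (2022). Here $\mathrm{OPT}=\sum_i1/i\le1+\log n$.

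**Lemma 7.** *Suppose $\varphi:[n]^2\to\mathbb R$ satisfies, for all arguments in range,*
$$\varphi(x,t)=-\varphi(t,x),\qquad|\varphi(x,t)|\le\frac1{2x},\qquad\varphi(x+1,t)-\varphi(x,t)\le\frac1{2x(x+1)}.$$
*Then, for the profile above, $\mathrm{OPT}-\mathrm{One}(\pi)\ge\sum_i\varphi(i,\pi(i))$.*

*Proof.* Let $d(i,s)=\frac12(1/i+1/s)-v_i^s$. The loss of any allocation $\sigma$ is $\sum_id(i,\sigma(i))$. We claim that, for all $i,s,t$,
$$\varphi(i,t)-\varphi(s,t)\le d(i,s).$$
For $s\le i$, we have $d(i,s)=\frac12(1/s-1/i)$, and the claim follows by telescoping the third condition. For $s>i$, we have $d(i,s)=\frac12(1/i+1/s)$, and it follows from the second condition.

If $i$ keeps round $t$, the claim with $s=t$ gives $\varphi(i,t)\le d(i,t)$. If $i$ in round $t$ swaps with $j$ in round $s$, antisymmetry gives
$$\varphi(i,t)+\varphi(j,s)=[\varphi(i,t)-\varphi(s,t)]+[\varphi(j,s)-\varphi(t,s)]\le d(i,s)+d(j,t).$$
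Sum over the swapping pairs and the remaining participants. ∎

**Theorem 5.** *$\rho_n^{\mathrm{one}}\ge1+\Omega(\log^{7/4}n/\sqrt n)$.*

*Proof.* We build $\varphi$ from staircases in many disjoint boxes.

*The boxes.* Consider all pairs $a,b$ of powers of two with $a\ge n^{2/3}$ and $2a\le b\le n/2$. There are $\Theta(\log^2n)$ such pairs. For each, cut $(a,2a]$ into $b/a$ intervals $I$ of length $a^2/b$, and let $J=(b,2b]$. The resulting boxes $I\times J$ are pairwise disjoint, and their cells $(x,t)$ all have $x<t$.

For each of these intervals $I=(x_0,x_0+h]$, let $I^\circ=(x_0+h/4,x_0+3h/4]$ be its middle half. Let $\psi_I$ be the trapezoid function that vanishes at $x_0$ and $x_0+h$, equals 1 on $I^\circ$, and has slopes $\pm4/h$ on the outer quarters. Define $J^\circ$ and $\psi_J$ likewise.

In each box, take the maximizing staircase of $I^\circ\times J^\circ$ from Lemma 2. Add every cell of $I\times J$ whose first coordinate precedes $I^\circ$ or whose second coordinate follows $J^\circ$. The result is a staircase $U$ of $I\times J$. On this box, set
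$$g(x,t)=\frac{\psi_I(x)\,\psi_J(t)\,\mathbf 1_U(x,t)}{32b}.$$
Set $g=0$ outside the boxes, and let $\varphi(x,t)=g(x,t)-g(t,x)$.

*The conditions of Lemma 7.* Antisymmetry is immediate. The second condition holds because both coordinates in a box are at most $2b$. For the third, write
$$\varphi(x+1,t)-\varphi(x,t)=[g(x+1,t)-g(x,t)]+[g(t,x)-g(t,x+1)].$$

The first bracket is positive only if $(x+1,t)$ lies in a box. Then $x<t$ and $x+1\le2a$. Since $\mathbf 1_U$ is non-increasing in its first argument and $\psi_I(x_0)=0$, the bracket is at most $(4/|I|)/(32b)=1/(8a^2)$.

The second bracket is positive only if $g(t,x)>0$. Then $t<x$, and $\psi_J(x)>0$ forces $x+1\le2b$. Since $\mathbf 1_U$ is non-decreasing in its second argument, the bracket is at most $(4/b)/(32b)=1/(8b^2)$.

Thus at most one bracket is positive, and it is at most $1/(2x(x+1))$.

*The expectation.* The sum $\sum_i\varphi(i,\pi(i))$ equals the total of $g$ over $R$ minus its total over $R^\top$. Outside the middle boxes $I^\circ\times J^\circ$, the function $g$ does not depend on $\pi$, so those cells contribute zero in expectation.

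A middle box has $\mu=a^2/(4n)\ge n^{1/3}/4$. By Lemma 2, it contributes $\Omega(a\lambda/(b\sqrt n))$. Each pair $(a,b)$ has $b/a$ boxes, so the expected loss is $\Omega(\lambda\log^2n/\sqrt n)$. Dividing by $\mathrm{OPT}\le1+\log n$ completes the proof. ∎

## 5 Uncoordinated Swaps

Theorem 4 relies on choosing who trades with whom. Under two natural alternatives, the ratio stays bounded away from 1. The first example adapts the tight instance of Abebe et al. (2022) by adding indifferent participants.

**Example 1** (Largest gain first). Let $\mathbf v_1=(1+1/n,1,0,\dots,0)$ and $\mathbf v_2=(1,0,\dots,0)$, with all other values zero. Then $\mathrm{OPT}=2$. With probability at least $1-4/n$, participants 1 and 2 both draw rounds after the second. The swap with the largest welfare gain then gives round 1 to participant 1, and no valid swap remains. Expected welfare is $1+O(1/n)$, so the ratio is $2-O(1/n)$.

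For random swaps, we make the aftermarket imitate the triangular instance of Karp, Vazirani, and Vazirani (1990) for online matching. The final count is the standard one for that instance.

**Theorem 6.** *Suppose each swap after the lottery is chosen uniformly among the currently valid swaps. There are values for which the ratio of $\mathrm{OPT}$ to expected final welfare is at least $e/(e-1)-o(1)$.*

*Proof.* Let $m=\lfloor n^{1/3}\rfloor$. For $i\le m$, set $v_i^t=(1+i/n)\mathbf 1[t\le i]$. All other values are zero, so $\mathrm{OPT}\ge m$. Call a participant $i\le m$ *waiting* if $\pi(i)>m$. With probability at least $1-m^2/n=1-o(1)$, all $m$ start out waiting. Condition on this event; its complement contributes $o(m)$ to expected welfare.

By induction, each $i\le m$ is always waiting or on time, and the valid swaps are exactly the following. A waiting $i$ takes a round $t\le i$ that is not held by any of $i+1,\dots,m$. The displaced participant moves to a round after $m$.

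Run the process in continuous time, with each valid swap occurring at rate 1. This does not change the law of the outcome. Record each position only as "waiting" or as a round in $[m]$. The positions of participants $i,\dots,m$ then form a Markov chain of their own. Its initial state and its rates are invariant under permutations of the rounds $[i]$. Hence $i$ ends in any given round $t\le i$ with probability at most $1/i$.

The expected number of participants $i\le m$ who end on time is therefore at most
$$\sum_{t=1}^m\min\Big\{1,\sum_{i=t}^m\frac1i\Big\}\le m\int_0^1\min\{1,\log(1/x)\}\,dx+\sum_{t=1}^m\frac1t=\Big(1-\frac1e\Big)m+O(\log m).$$
Each has value $1+o(1)$, which gives the bound. ∎

## 6 Discussion and Conclusion

In the quasilinear model, a lottery followed by well-chosen swaps improves the factor 2 to $1+n^{-1/2+o(1)}$, and no order of valid swaps does better in the worst case. Our bounds are asymptotic, and we have not optimized their constants. They give no numerical guarantee for a rosca with a few dozen members.

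Two gaps remain. For unlimited swaps and unbounded values, we place the logarithmic exponent between $5/4$ and $7/4$ but do not determine it. By Theorem 5, a better upper bound must let some participants trade more than once. For uniformly random swaps, we place the asymptotic worst-case ratio only between $e/(e-1)$ and 2.

Our coordinator also knows an optimal order of the participants. It would be useful to learn whether comparable guarantees hold when this order must be elicited from strategic members, or when utility for money is concave.

## References

Abebe, R.; Eck, A.; Ikeokwu, C.; and Taggart, S. 2022. An Algorithmic Introduction to Savings Circles. *AAAI*. arXiv:2203.12486.

Besley, T.; Coate, S.; and Loury, G. 1993. The Economics of Rotating Savings and Credit Associations. *American Economic Review* 83.

Cramton, P.; Gibbons, R.; and Klemperer, P. 1987. Dissolving a Partnership Efficiently. *Econometrica* 55.

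Damamme, A.; Beynier, A.; Chevaleyre, Y.; and Maudet, N. 2015. The Power of Swap Deals in Distributed Resource Allocation. *AAMAS*.

Hoeffding, W. 1951. A Combinatorial Central Limit Theorem. *Annals of Mathematical Statistics* 22.

Jiang, X.; Liu, Z.; Qiu, L.; and Yu, S. 2026. SWAP: A Scalable, Warm-Startable, Anytime Permutation Solver for Optimal Transport. arXiv:2609.28035.

Karp, R. M.; Luby, M.; and Marchetti-Spaccamela, A. 1984. A Probabilistic Analysis of Multidimensional Bin Packing Problems. *STOC*.

Karp, R. M.; Vazirani, U. V.; and Vazirani, V. V. 1990. An Optimal Algorithm for On-line Bipartite Matching. *STOC*.

Leighton, T.; and Shor, P. 1989. Tight Bounds for Minimax Grid Matching with Applications to the Average Case Analysis of Algorithms. *Combinatorica* 9.

Lueker, G. S. 1983. Bin Packing with Items Uniformly Distributed over Intervals $[a,b]$. *FOCS*.

Mequanent, G. 1996. The Role of Informal Organizations in Resettlement Adjustment Process. *Refuge* 15.

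Rhee, W. T.; and Talagrand, M. 1988. Exact Bounds for the Stochastic Upward Matching Problem. *Transactions of the AMS* 307.

Sandholm, T. 1998. Contract Types for Satisficing Task Allocation: I. Theoretical Results. *AAAI Spring Symposium*.

Shor, P. W. 1986. The Average-Case Analysis of Some On-line Algorithms for Bin Packing. *Combinatorica* 6.

Vargas-Panesso, V.; Quijano, N.; Perdomo, M. T.; Godoy, J. M.; and Giraldo, L. F. 2026. A Network-Based Analysis of Rotating Savings and Credit Associations. arXiv:2612.05831.

## Appendix A: Further Related Works

The closest work is Abebe et al. (2022), from which we take the model. Vargas-Panesso et al. (2026) study how a community sorts itself into roscas, and their lottery roscas exclude swaps.

Outside roscas, Sandholm (1998) studies which kinds of individually rational deals suffice to reach an optimal allocation. Damamme et al. (2015) bound the welfare of swaps without money. Jiang et al. (2026) use pairwise swaps as a local search for optimal transport. The idea that an evenly spread endowment makes efficient trade easier appears in Cramton, Gibbons, and Klemperer (1987), where the obstacle is private information.

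Up-right matching arose in the average-case analysis of bin packing (Karp, Luby, and Marchetti-Spaccamela 1984; Shor 1986). The superadditivity in Case 3 of Lemma 4 resembles that of the dual feasible functions used for lower bounds in that area (Lueker 1983).

## Appendix B: Missing Proofs and Examples

### B.1 From Independent Points to Permutations

Let $\mathcal A$ and $\mathcal B$ be the two samples in Fact 1, and let $M_N$ be the number of unmatched points of $\mathcal A$. Call $W\subseteq[0,1]^2$ an *upper set* if it is closed under increasing either coordinate. Define
$$D_N=\sup_W\big(|\mathcal A\cap W|-N\,\mathrm{area}(W)\big),$$
where $W$ ranges over upper sets.

By the defect form of Hall's theorem, $M_N=\max_W(|\mathcal A\cap W|-|\mathcal B\cap W|)$. Averaging over $\mathcal B$ gives $\mathbb ED_N\le\mathbb EM_N$. Conversely, a deficit of $\mathcal B$ on $W$ is an equal surplus on its complement, which a half-turn of the square makes an upper set. So $\mathbb EM_N\le2\,\mathbb ED_N$, and
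$$\mathbb ED_N=\Theta(\sqrt N\log^{3/4}N).\tag{5}$$

A *placement* in an $a\times b$ rectangle is a set $P$ of $N$ cells in distinct rows and columns. Let
$$D(P)=\max_U\big(|P\cap U|-N|U|/(ab)\big)\ge0,$$
where $U$ ranges over staircases.

**Lemma 8.** *For $1\le N\le\min\{a,b\}$, a uniformly random placement $P$ can be coupled with $\mathcal A$ so that $|D(P)-D_N|\le2N\delta$, where $\Pr[\delta>1/N+x]\le4e^{-2Nx^2}$ for all $x>0$.*

*Proof.* Reverse the rows and identify the cells with the boxes of an $a\times b$ grid on $[0,1]^2$. Staircases become upper sets. Draw independent uniform numbers $\xi_1,\dots,\xi_a$ and $\eta_1,\dots,\eta_b$. Let $\mathcal A=\{(\xi_k,\eta_k):k\le N\}$. Let the $k$th cell of $P$ be given by the ranks of $\xi_k$ and $\eta_k$ in their full samples. Then $P$ is uniform.

Let $\delta$ be $1/N$ plus the larger of the two samples' Kolmogorov distances from the uniform distribution. The Dvoretzky–Kiefer–Wolfowitz inequality gives the stated tail bound. Every point of the $k$th box is within sup-norm distance $\delta$ of $(\xi_k,\eta_k)$.

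For an upper set $W$, let $W^\delta$ consist of the points of the square within distance $\delta$ of some point of $W$. This is an upper set. Its part in $[0,1-\delta]^2$ translates by $(\delta,\delta)$ into $W$, so $\mathrm{area}(W^\delta)\le\mathrm{area}(W)+2\delta$.

If $W$ is the union of the boxes of a staircase $U$, then $|P\cap U|\le|\mathcal A\cap W^\delta|$. Thus $D(P)\le D_N+2N\delta$. Conversely, given an upper set $W$, the boxes contained in $W^\delta$ form a staircase $U$ with $|\mathcal A\cap W|\le|P\cap U|$. Thus $D_N\le D(P)+2N\delta$. ∎

### B.2 Proof of Lemma 2

Let $Q=I\times J$, $N=|R\cap Q|$, and $N'=|R^\top\cap Q|$. Both counts are hypergeometric, with mean $\mu$ and variance at most $\mu$. So $\mathbb E|N-N'|\le2\sqrt\mu$ and $\Pr[N\ge\mu/2]\ge1-4/\mu$.

The lottery is invariant under relabeling the participants in $I$ and the rounds in $J$. Hence, given $N$, the set $R\cap Q$ is a uniform placement. In Lemma 8 we have $\mathbb E[N\delta]=O(\sqrt N)$. Together with (5), this gives $\mathbb ED(R\cap Q)=\Omega(\sqrt\mu\log^{3/4}\mu)$ for large $\mu$.

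Choose $U$ attaining $D(R\cap Q)$, as a function of $R\cap Q$ alone. Since $I$ and $J$ are disjoint, relabeling the participants in $J$ and the rounds in $I$ leaves $R\cap Q$ fixed. So, given $R\cap Q$ and $N'$, the set $R^\top\cap Q$ is a uniform placement, and $|R^\top\cap U|$ has conditional mean $N'|U|/|Q|$. Therefore
$$\mathbb E\big(|R\cap U|-|R^\top\cap U|\big)\ge\mathbb ED(R\cap Q)-\mathbb E|N-N'|,$$
which is at least $c\sqrt\mu\log^{3/4}\mu$ for large $\mu$. ∎

### B.3 Proof of Lemma 3

The sets $R$ and $R^\top$ have the same law, so consider $R$. Let $\mu=|Q|/n$ and $N=|R\cap Q|$. With suitable constants, each estimate below fails with probability $O(n^{-8})$.

Chernoff bounds for the hypergeometric distribution give $|N-\mu|=O(\sqrt{\mu\log n}+\log n)$. In particular, $N=O(\mu+\log n)$.

Given $N\ge1$, the set $R\cap Q$ is a uniform placement. Moving one point of $\mathcal A$ changes $D_N$ by at most 1. So McDiarmid's inequality, (5), and Lemma 8 give $D(R\cap Q)=O(\lambda\sqrt N)$. For $N=0$ this is trivial. By a half-turn, the same bound holds for the surplus on complements of staircases. A deficit on a set is a surplus on its complement, so every $U$ in the statement satisfies
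$$\big||R\cap U|-|U|/n\big|\le O(\lambda\sqrt N)+|N-\mu|=O(\lambda\sqrt\mu+\lambda^2).$$
A union bound over these estimates, for both $R$ and $R^\top$, finishes the proof. ∎

### B.4 Allowing Break-Even Swaps

**Example 2.** Let $n$ be divisible by 3. Split both participants and rounds into consecutive thirds, labeled $0,1,2$. A participant of group $a$ in a round of group $b$ has the following penalty and score.

| $b-a \bmod 3$ | 0 | 1 | 2 |
|---|---|---|---|
| Penalty | 0 | 1 | 3 |
| Score | 0 | 1 | $-1$ |

The participant's value is $9-3b$ minus the penalty. These values are nonnegative and non-increasing, and $\mathrm{OPT}=6n$. The loss of an allocation is its total penalty, which is at least its total score.

We check that no swap that weakly lowers the penalty can lower the score. A swap within one group of participants, or within one group of rounds, changes neither. A swap between $\{(a,a),(b,b)\}$ and $\{(a,b),(b,a)\}$ preserves the score. Every other swap is between $\{(a,a),(b,c)\}$ and $\{(a,c),(b,a)\}$, with $a,b,c$ distinct. If $b\equiv a+1$, these have (penalty, score) equal to $(1,1)$ and $(6,-2)$. If $b\equiv a+2$, they have $(3,-1)$ and $(2,2)$. In each case, the lower penalty comes with the higher score.

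The final loss is therefore at least the positive part of the lottery's score. That score has mean zero and variance $\Theta(n)$, and it is asymptotically normal by the combinatorial central limit theorem (Hoeffding 1951). The expected loss is thus $\Omega(\sqrt n)$, and the ratio is $1+\Omega(1/\sqrt n)$ under every order of weakly profitable swaps.
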